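\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Div}{\mathrm{D}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Pemp}{\hat P_n}
\newcommand{\dkl}[2]{\Div(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{Bayes' rule gives a direct proof of the information identity\\ for deviation events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
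\maketitle

\begin{abstract}
Condition $n$ independent draws on an event of positive probability that depends only on their empirical measure.
Balsubramani, building on Csisz\'ar, wrote the negative log-probability of the event as the rate of a reference law, plus two transport terms, plus the total correlation of the conditioned draws.
The identity holds on any measurable space, provided the reference has finite relative entropy from the population and the conditioned marginal has finite relative entropy from the reference.
This note proves it in that generality with no lemma.
By Bayes' rule the conditioned marginal has an explicit bounded density.
The three relative entropies in the identity can then be evaluated from the definition and added.
The chain rule, the change of measure on the product space and the separate treatment of infinite divergences all drop out.
The same density gives short proofs of the companion results on zero dependence, finite partitions and symmetric events, and it shows that the symmetry group need not be compact.
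On a finite alphabet with full support, the Gaussian limit for the half-space of a nonconstant statistic follows without a local limit theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $p>0$ be the probability that the empirical measure of $n$ independent draws from $P$ belongs to a set $\cA$.
Sanov's theorem describes $-\log p$ to first order in $n$, under regularity conditions on $\cA$ \cite{sanov1957}.
Csisz\'ar's approach to that theorem studies the law $\mu$ of the sample given the event, together with the law $\omega$ of one conditioned draw \cite{csiszar1984}.
It contains a formula that is exact for every $n$ and every such $\cA$:
\begin{equation}
\label{eq:split}
  -\log p \;=\; n\,\dkl{\omega}{P} + \TC(\cA),
  \qquad \TC(\cA) := \dkl{\mu}{\omega^{\otimes n}}
\end{equation}
The main theorem of \cite{balsubramani2026geometry}, Theorem~3.1 there, extends this formula to any reference law $R$ with $\dkl{R}{P}$ and $\dkl{\omega}{R}$ finite.
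With $g=\log(dR/dP)$, it reads
\begin{equation}
\label{eq:identity}
  -\log p \;=\; n\,\dkl{R}{P} + n\,\ip{g}{\omega-R} + n\,\dkl{\omega}{R} + \TC(\cA)
\end{equation}

The proof given there expresses $-\log p$ as a relative entropy from $P^{\otimes n}$, changes the measure to $R^{\otimes n}$, and applies a chain rule.
The chain rule is a statement about arbitrary exchangeable laws, so its proof has to allow for failures of absolute continuity and for infinite integrals.

Neither difficulty can occur for a conditioned product law, and Bayes' rule shows why.
The density of $\omega$ with respect to $P$ is
\[
  h(x) \;=\; \frac{\text{probability of the event, given that the first draw is $x$}}{p}
\]
This function lies between $0$ and $1/p$, so the integral $L=\int h\log h\,dP$ converges absolutely.
The definition of relative entropy now gives
\[
  \TC(\cA) = -\log p - nL,
  \qquad
  \dkl{\omega}{R} = L-\ip{g}{\omega},
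  \qquad
  \dkl{R}{P} = \ip{g}{R}
\]
Eliminating $L$ yields \eqref{eq:identity}.
This is the whole argument, and Appendix~\ref{app:main} justifies each equality.

The density $h$ is defined at every point, and $ph$ is additive in the event.
The first property extends the result of \cite{balsubramani2026geometry} on symmetric events from compact groups to arbitrary groups (Proposition~\ref{prop:symmetry}).
The second reduces its partition identity to a subtraction (Theorem~\ref{thm:partition}).
Section~\ref{sec:results} states the results that hold on any measurable space.
Section~\ref{sec:finite} treats the half-space on a finite alphabet.
Section~\ref{sec:related} compares the proofs with the earlier ones and credits the ingredients.

\section{Setup}
\label{sec:setup}

\subsection{The relative entropy}

Write $\ip{f}{t}=\int f\,dt$ and $\ip{f}{t-t'}=\ip{f}{t}-\ip{f}{t'}$.
If two distributions $\alpha$ and $\beta$ have densities $a$ and $b$ with respect to a common measure, their relative entropy is
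\begin{equation}
\label{eq:def}
  \dkl{\alpha}{\beta} := \int \log\frac{a}{b}\,d\alpha
\end{equation}
with the integrand equal to $+\infty$ where $b=0<a$.
This is the usual definition, since $a/b$ is a version of $d\alpha/d\beta$ when $\alpha\ll\beta$.
The value is finite exactly when the integrand is $\alpha$-integrable.
Throughout, $0\log0=0$.

\subsection{The event and its conditional probability}

Fix a distribution $P$ on a measurable space $\cX$ and an integer $n\ge1$.
A point $z\in\cX^n$ has empirical measure $\Pemp(z)=\frac1n\sum_i\delta_{z_i}$.
A set $\cA$ of distributions is called measurable if it belongs to the $\sigma$-algebra generated by the maps $t\mapsto t(B)$, with $B\subseteq\cX$ measurable.
For such a set let
\[
  E := \{z\in\cX^n : \Pemp(z)\in\cA\},
  \qquad
  p := P^{\otimes n}(E)
\]
We assume $p>0$ and put $\mu:=P^{\otimes n}(\cdot\mid E)$.
Permuting coordinates changes neither $E$ nor $P^{\otimes n}$, so all coordinates of $Z\sim\mu$ have one law, denoted $\omega$.
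The quantity $\TC(\cA)=\dkl{\mu}{\omega^{\otimes n}}$ is Watanabe's total correlation \cite{watanabe1960}.

For every $x\in\cX$ define
\begin{equation}
\label{eq:h}
  q(x) := P^{\otimes(n-1)}\{y : (x,y)\in E\},
  \qquad
  h(x) := q(x)/p
\end{equation}
with $q=\ind_E$ when $n=1$.
The function $q$ is measurable by Fubini's theorem, and it takes values in $[0,1]$.

\section{Results on a measurable space}
\label{sec:results}

In this section $\cX$ is arbitrary, and $\cA$ is any measurable set with $p>0$.

\subsection{The identity at any reference}

\begin{theorem}[The information identity]
\label{thm:identity}
The marginal $\omega$ has density $h$ with respect to $P$, the function $\log h$ is $\omega$-integrable, and
\begin{equation}
\label{eq:closed}
  \TC(\cA) = -\log p - n\,\ip{\log h}{\omega}
\end{equation}
Let $R$ be a distribution with $\omega\ll R\ll P$ such that $\dkl{R}{P}$ and $\dkl{\omega}{R}$ are finite, and let $g=\log(dR/dP)$.
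Then $g$ is integrable under both $R$ and $\omega$, and
\[
  -\log p = n\,\dkl{R}{P} + n\,\ip{g}{\omega-R} + n\,\dkl{\omega}{R} + \TC(\cA)
\]
\end{theorem}

The second half is Theorem~3.1 of \cite{balsubramani2026geometry}, with the same hypotheses and the same conclusion.
As in that paper, a distribution $R$ satisfying these hypotheses is called a reference law.

\begin{corollary}[The marginal and the change of measure]
\label{cor:two}
\leavevmode
\begin{enumerate}
  \item[(i)] The marginal $\omega$ is always a reference law, and \eqref{eq:split} holds with both terms finite.
  \item[(ii)] Let $R$ be a reference law with $P\ll R$, and put $\Delta(t):=\ip{g}{t-R}$.
  Then
  \[
    -\log\EV_{R^{\otimes n}}\bigl[\ind_E\,e^{-n\Delta(\Pemp)}\bigr]
    = n\,\dkl{\omega}{R}+n\,\Delta(\omega)+\TC(\cA)
  \]
\end{enumerate}
\end{corollary}

Corollary~3.2(ii) of \cite{balsubramani2026geometry} is the case of (ii) in which $R$ is the information projection of $P$ onto $\cA$.

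\subsection{Product events and symmetric events}

The next two results describe events on which one term of \eqref{eq:split} is the whole of $-\log p$.

\begin{proposition}[Independent conditioned draws]
\label{prop:product}
$\TC(\cA)=0$ holds exactly when, for some measurable $F\subseteq\cX$ with $P(F)>0$, the sets $E$ and $F^n$ differ by a $P^{\otimes n}$-null set.
\end{proposition}

\begin{proposition}[Symmetry under any group]
\label{prop:symmetry}
Let a group $G$ act on $\cX$ by measurable maps, each of which preserves $P$ and, acting on distributions, preserves $\cA$.
Let $\cI$ consist of the measurable sets fixed by every element of $G$.
Then $G$ preserves $\omega$, and $\dkl{\omega}{P}=\dkl{\omega|_\cI}{P|_\cI}$.
If every set in $\cI$ has $P$-probability zero or one, then $\omega=P$ and $\TC(\cA)=-\log p$.
\end{proposition}

Proposition~\ref{prop:product} is the equivalence in Proposition~3.3 of \cite{balsubramani2026geometry}.
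Proposition~\ref{prop:symmetry} is Proposition~3.4 there, without the assumption that $G$ is compact.

\subsection{The dependence of a disjoint union}

\begin{theorem}[Finite partitions]
\label{thm:partition}
Let $\cA$ be the disjoint union of measurable sets $\cA_1,\ldots,\cA_k$, whose events have probabilities $p_j>0$ and conditioned marginals $\omega_j$.
Put $w_j:=p_j/p$.
Then $\omega=\sum_jw_j\omega_j$ and
\[
  \TC(\cA)=\sum_jw_j\,\TC(\cA_j)+n\,\JS_w-\Ent(w)
\]
where $\JS_w:=\sum_jw_j\,\dkl{\omega_j}{\omega}$ and $\Ent(w):=-\sum_jw_j\log w_j$.
\end{theorem}

This is Theorem~3.5 of \cite{balsubramani2026geometry}.
The two terms of \eqref{eq:closed} account for it separately: $-\log p$ produces the entropy, and the integral produces the Jensen--Shannon divergence $\JS_w$.

\section{A result on a finite alphabet}
\label{sec:finite}

Now let $\cX$ be finite and let $P$ charge every letter.
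Let $\ell:\cX\to\mathbb{R}$ have mean $\bar\ell$ and variance $\sigma^2>0$ under $P$.
Denote the standard normal density by $\varphi$ and its upper tail by $\bar\Phi$, and put $m:=\varphi/\bar\Phi$.

\begin{proposition}[The Gaussian limit of a half-space]
\label{prop:halfspace}
Fix $s\in\mathbb{R}$, and let $p_n$ and $\omega_n$ be the probability and the conditioned marginal of $\cA_n:=\{t:\ip{\ell}{t}\ge\bar\ell+s\sigma/\sqrt n\}$ at sample size $n$.
As $n\to\infty$,
\[
  p_n\to\bar\Phi(s),
  \qquad
  n\,\dkl{\omega_n}{P}\to\frac{m(s)^2}{2},
  \qquad
  \TC(\cA_n)\to-\log\bar\Phi(s)-\frac{m(s)^2}{2}
\]
\end{proposition}

This is Proposition~4.4 of \cite{balsubramani2026geometry}.
The proof below computes $\omega_n$ as the conditional mean of the empirical measure, for which the central limit theorem is enough.

\section{Relation to existing results}
\label{sec:related}

\paragraph{Earlier proofs of the identity.}
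Equation~\eqref{eq:split} is due to Csisz\'ar \cite{csiszar1984}; the account in \cite{balsubramani2026geometry} locates it at (4.13) of his paper.
It comes from his identity (2.11), the chain rule
\begin{equation}
\label{eq:chain}
  \dkl{\mu}{Q^{\otimes n}}=\dkl{\mu}{\omega^{\otimes n}}+n\,\dkl{\omega}{Q}
\end{equation}
Lemma~4 of \cite{balsubramani2020} derives \eqref{eq:split} from \eqref{eq:chain} by a short calculation that leaves integrability aside, and Theorem~C.4 of \cite{balsubramani2026coincidences} states it again.
Austin develops total correlation on general spaces, largely through chain rules \cite{austin2020}.

The closest argument is the proof of \eqref{eq:identity} in \cite{balsubramani2026geometry}, which takes three steps on $\cX^n$.
It identifies $-\log p$ with $\dkl{\mu}{P^{\otimes n}}$ (Lemma~A.1 there), replaces $P^{\otimes n}$ by $R^{\otimes n}$, and applies \eqref{eq:chain} at $Q=R$ (Lemma~A.2).
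The last step compares the conditions $\mu\ll\omega^{\otimes n}$ and $\mu\ll R^{\otimes n}$, sets aside the case in which they fail, and integrates logarithms known only to have integrable negative parts.
The middle step needs $g$ to be $\omega$-integrable, a fact of the kind established in Lemma~A.3(i) there.

\paragraph{The simplification.}
The proof of Theorem~\ref{thm:identity} forms neither $\dkl{\mu}{P^{\otimes n}}$ nor $R^{\otimes n}$.
Its only relative entropy on $\cX^n$ is $\TC(\cA)$, which is part of the statement.
It has no cases, all its integrals converge absolutely, and its only estimate is $q\le1$.
It shares one step with Csisz\'ar's argument: the logarithm of a product density is a sum over the coordinates.
The earlier proofs are already short, and on a finite alphabet with laws of full support the gain is only in the number of steps.
On a general space the bound on $q$ also replaces their measure-theoretic work.
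The price is that the argument does not prove \eqref{eq:chain} for arbitrary exchangeable laws, which \eqref{eq:identity} does not require.

\paragraph{Bayes' rule and marginal densities.}
Writing the law of one conditioned draw by Bayes' rule is a standard device in conditional limit theorems \cite{vancampenhout1981}.
The formula \eqref{eq:h} also appears in \cite{balsubramani2026geometry}, for a half-space on a finite alphabet, within the proof of Proposition~4.4.
The right side of \eqref{eq:closed} is the slack in the superadditivity of relative entropy for the density $\ind_E/p$.
Inequalities of that kind are studied through marginal densities in \cite{carlen2009} and applied to conditioned samples in \cite{yu2022}.
None of these ingredients is new.
The contribution here is to base the whole proof on the bounded function $q$.

\paragraph{The companion results.}
For zero dependence, \cite{balsubramani2026geometry} shows that the density is constant on its support by freezing coordinates; here it suffices to compare two supports.
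For symmetric events it averages a density over Haar measure; the version \eqref{eq:h} is invariant already.
For partitions it combines the compensation identity with \eqref{eq:chain}, and it credits the finite-alphabet decomposition to \cite{versteeg2014}.
For the half-space it uses two local limit theorems, one for lattice statistics and one for the others.
The argument given here adapts the central limit computation of the level-1 Fourier weight of a Hamming ball \cite[Proposition~5.25]{odonnell2014}, a connection pointed out in \cite{balsubramani2026geometry}.
The remaining results of that paper, including its curvature asymptotics, are neither used nor reproved.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of the identity}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Fubini's theorem gives $\omega(B)=p^{-1}\int_Bq\,dP$, so $\omega$ has $P$-density $h$.
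Since $0\le h\le1/p$, the function $h\log h$ is bounded, so $\log h$ is $\omega$-integrable.
With respect to $P^{\otimes n}$, the law $\mu$ has density $\ind_E/p$ and the law $\omega^{\otimes n}$ has density $\prod_ih(z_i)$.
With respect to $P$, the law $R$ has density $e^g$.
By the definition \eqref{eq:def},
\begin{align*}
  \TC(\cA) &= \EV_\mu\Bigl[-\log p-\sum_i\log h(Z_i)\Bigr] = -\log p-n\,\ip{\log h}{\omega}\\
  \dkl{\omega}{R} &= \ip{\log h-g}{\omega} = \ip{\log h}{\omega}-\ip{g}{\omega}\\
  \dkl{R}{P} &= \ip{g}{R}
\end{align*}
The first line holds because each $Z_i$ has law $\omega$; it does not involve $R$, and it is \eqref{eq:closed}.
The integrands $\log h-g$ and $g$ of the other two lines are integrable by hypothesis, under $\omega$ and $R$ respectively.
In particular $g=\log h-(\log h-g)$ is $\omega$-integrable.
Adding $n$ times each of these two lines to the first gives \eqref{eq:identity}.
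\end{proof}

\subsection{Remaining proofs for Section~\ref{sec:results}}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
(i) We have $\dkl{\omega}{\omega}=0$, and $\dkl{\omega}{P}=\ip{\log h}{\omega}$ is finite.
So $\omega$ is a reference law, and \eqref{eq:closed} is \eqref{eq:split}.

(ii) Because $P\ll R$, the function $g$ is finite $P$-almost everywhere.
The $P^{\otimes n}$-density of $R^{\otimes n}$ is $e^{n\ip{g}{\Pemp}}$, so the expectation equals $p\,e^{n\ip{g}{R}}=p\,e^{n\dkl{R}{P}}$.
Take logarithms and use \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
If $\TC(\cA)=0$ then $\mu=\omega^{\otimes n}$, so the densities $\ind_E/p$ and $\prod_ih(z_i)$ agree $P^{\otimes n}$-almost everywhere.
The first is positive exactly on $E$, and the second exactly on $F^n$ with $F=\{h>0\}$.
These sets therefore differ by a null set, and $P(F)^n=p>0$.
Conversely, if $E$ and $F^n$ differ by a null set, then $\mu=P(\cdot\mid F)^{\otimes n}$ is the product of its marginals.
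\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symmetry}]
Let $T\in G$ act on each coordinate, and let $Y\sim P^{\otimes(n-1)}$.
Then $TY$ has the law of $Y$.
Also $Tz\in E$ exactly when $z\in E$, because $\Pemp(Tz)$ is the image of $\Pemp(z)$ under $T$.
Hence at every $x$
\[
  q(Tx)=\Pr\bigl((Tx,TY)\in E\bigr)=\Pr\bigl((x,Y)\in E\bigr)=q(x)
\]
Thus $h$ is invariant, and so is $\omega=hP$.
Being $\cI$-measurable, $h$ is also the density of $\omega|_\cI$ with respect to $P|_\cI$, so both relative entropies equal $\int h\log h\,dP$.
If $P$ takes only the values zero and one on $\cI$, then $h$ is almost everywhere constant, and the constant is $\int h\,dP=1$.
Then $\omega=P$, and \eqref{eq:closed} gives $\TC(\cA)=-\log p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Let $q_j$ and $h_j$ be the functions \eqref{eq:h} of $\cA_j$.
The events are disjoint, so $q=\sum_jq_j$.
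Dividing by $p$ gives $h=\sum_jw_jh_j$, that is, $\omega=\sum_jw_j\omega_j$.
Since $w_j\omega_j\le\omega$, the function $\log h$ is $\omega_j$-integrable, and so is $\log h_j$ by Theorem~\ref{thm:identity}.
Subtracting the weighted average of \eqref{eq:closed} over the pieces from \eqref{eq:closed} for $\cA$ gives
\[
  \TC(\cA)-\sum_jw_j\,\TC(\cA_j)
  =\sum_jw_j\log\frac{p_j}{p}+n\sum_jw_j\,\ip{\log h_j-\log h}{\omega_j}
\]
The first sum on the right is $-\Ent(w)$, and the second is $\JS_w$ by \eqref{eq:def}.
\end{proof}

\subsection{Proof for Section~\ref{sec:finite}}

\begin{proof}[Proof of Proposition~\ref{prop:halfspace}]
For an unconditioned sample put $\xi_n:=\sqrt n\,(\Pemp-P)\in\mathbb{R}^\cX$ and $W_n:=\sigma^{-1}\sum_x\ell(x)\,\xi_n(x)$.
The event is $\{W_n\ge s\}$.
By the multivariate central limit theorem, $\xi_n$ converges in law to a centered Gaussian vector $\xi$ with covariance $\mathrm{diag}(P)-PP^\top$.
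The variable $W:=\sigma^{-1}\sum_x\ell(x)\,\xi(x)$ is standard normal, so $\Pr(W=s)=0$ and $p_n\to\bar\Phi(s)>0$.

The marginal $\omega_n$ is the mean of $\Pemp$ given the event.
The vectors $\xi_n$ are uniformly integrable because $\EV|\xi_n|^2\le1$.
Therefore
\[
  p_n\sqrt n\,(\omega_n-P)=\EV\bigl[\xi_n\ind\{W_n\ge s\}\bigr]\longrightarrow\EV\bigl[\xi\,\ind\{W\ge s\}\bigr]
\]
Gaussian regression gives $\EV[\xi(x)\mid W]=\mathrm{Cov}(\xi(x),W)\,W=P(x)(\ell(x)-\bar\ell)\,W/\sigma$, and $\EV[W\ind\{W\ge s\}]=\varphi(s)$.
So the density $h_n(x)=\omega_n(x)/P(x)$ satisfies
\[
  \sqrt n\,(h_n(x)-1)\longrightarrow m(s)\,\frac{\ell(x)-\bar\ell}{\sigma}
\]
at each of the finitely many letters.
Since $u\log u-u+1=\frac12(u-1)^2+O(|u-1|^3)$ as $u\to1$,
\[
  n\,\dkl{\omega_n}{P}
  =n\sum_xP(x)\bigl[h_n(x)\log h_n(x)-h_n(x)+1\bigr]
  \longrightarrow\frac{m(s)^2}{2\sigma^2}\sum_xP(x)(\ell(x)-\bar\ell)^2=\frac{m(s)^2}{2}
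\]
Equation~\eqref{eq:split} then gives the limit of $\TC(\cA_n)$.
\end{proof}

\end{document}
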